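# Separating the Horizon from the Dimension in Capacitated Stochastic Inventory Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complexity of controlling $d$ interacting stocks over $T$ periods. The known guarantees for grid and cutting-plane methods involve a power of $T$ that grows with $d$. We remove this interaction in two settings.

First, we consider controlled random walks with finitely many actions and Lipschitz, possibly nonconvex, costs. We compete with the best policy that stays in a given box, up to an additive error per period equal to $\epsilon$ times the product of the Lipschitz constant and the radius of the box. Up to a logarithmic dependence on the other data, $(d\log T/\epsilon)^{O(d)}$ lattice points suffice. No smoothness or mixing assumption is made on the noise.

Second, we consider acyclic production networks with shared capacities, zero lead times, and linear holding and backlog costs. Demands are light-tailed, independent across items, and i.i.d. over time. When the network coefficients and the tail parameter are bounded and the demand laws are given, we compute a $(1+\epsilon)$-optimal policy in time $(d\log T/\epsilon)^{O(d)}$ times a polynomial in the input length. The bound holds at every utilization level. With sample access only, an additional factor of $T^2$ suffices.

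Under the Exponential Time Hypothesis, the exponent of $1/\epsilon$ in the first result has the right order, and its additive error cannot in general be made relative.

## 1 Introduction

This paper concerns inventory systems in which several items compete for limited capacity. In each period, the decision maker chooses how much of each item to produce. Production consumes components and machine time. Random demand then arrives, and she pays for the stock that is left and the demand that is backlogged. Her goal is to minimize the expected cost over $T$ periods.

Cheung and Simchi-Levi [CSL19] give a sampling-based approximation scheme for a single capacitated item. It runs the dynamic program backward and sparsifies each cost-to-go function. They ask whether a broader class of dynamic programs can be handled.

A direct extension to $d$ items meets the following obstacle. When capacity is tight, a missing unit may never be recovered, so the cost-to-go functions have slopes of order $T$. Moreover, the errors made in different periods add up. The resolution must therefore improve polynomially in $T$. For one item this costs a polynomial factor, but for $d$ items it costs $T^{\Theta(d)}$.

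We show that this cost is avoidable. For systems with additive dynamics and a bounded range, the number of lattice points per coordinate needs to grow only logarithmically in $T$, if a small additive error per period is allowed (Theorem 2.1 and Corollary 2.2). This covers fixed ordering costs and nonstationary data.

We then obtain a relative guarantee for stationary capacitated networks with independent light-tailed demands, zero lead times and bounded coefficients (Theorem 2.3). Here the benchmark is the unrestricted optimal policy. For a fixed number of items and resources, and explicit demand laws, the scheme is fully polynomial even when $T$ is written in binary.

### 1.1 Literature Review

Sampling-based schemes for one item are due to Levi et al. [LRS07] and Cheung and Simchi-Levi [CSL19]. For uncapacitated models with additive error, sharp sample bounds are given by Xie et al. [XMX24] and Qin et al. [QSZ26]. Our focus is computation. Unlike [CSL19], our relative guarantee needs stationarity and a tail condition, so it does not subsume their result.

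Halman et al. [HKM+09, HKL+14] give fully polynomial schemes for dynamic programs with a scalar state. Halman and Nannicini [HN19] allow vector actions, and they rule out approximation schemes for two-dimensional states in a value oracle model. Chen et al. [CDJ14] give a pseudo-polynomial additive scheme for $L^\natural$-convex problems of fixed dimension. Optimal policies for capacitated networks have been characterized in special cases, for example in [DA98, PK04].

For general continuous-state problems, the bounds of Chow and Tsitsiklis [CT89] contain a power of the effective horizon that grows with the dimension. The bounds for dual dynamic programming [Lan22, ZS22] contain the $d$-th power of a Lipschitz constant of the cost-to-go functions, which can be of order $T$ here. Rust's randomized method [Rus97] relies on regular transition densities. Diffusion and Taylor approximations [KD01, BGH20] give coarse models that are justified asymptotically or through regularity estimates. To our knowledge, no earlier scheme for the models below has an exponent of $T$ independent of $d$ together with a polynomial dependence on $1/\epsilon$ for fixed $d$.

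Several of our tools have precedents. Occupation-measure linear programs go back to Manne [Man60]. Our program is a perturbed dual of an approximate linear program with a spline basis, as in [TZ97, dFVR03]. Averaging over shifts of the state appears in Krylov's method of shaking the coefficients [Kry00] and in dithered quantization [Sch64]. Workload bounds and convexity arguments for fluid paths are standard in network control [Mey08]. Our rounding of actions is a simple form of chairman assignment [Tij80].

### 1.2 Our Approach

We solve a linear program whose variables are visit frequencies on a coarse lattice. Flow conservation is imposed only after smoothing by a spline of order $k$. Conservation at the lattice points then implies conservation everywhere, up to an error exponentially small in $k$.

A solution of this program need not describe a Markov chain on the lattice. Nevertheless, it can be executed. The decision maker draws one small random offset at the start, and adds it to the true state in every period. She then samples a nearby lattice point and an action according to the smoothed solution. The true state is never rounded, and the offset does not grow. Only the exponentially small error accumulates, which is why a logarithmic $k$ suffices.

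For a relative guarantee, we prove a confinement theorem. In a stationary network, some near-optimal policy keeps all stocks, with high probability, within a multiple of the optimal average cost that is polylogarithmic in $T$.

The rest of the paper is arranged as follows. §2 states the models and results. §3 analyzes the linear program, §4 treats networks, and §5 discusses hardness. §6 concludes. All proofs are in the Appendix.

## 2 Problem Model and Our Contributions

Throughout, $\|\cdot\|$ is the maximum norm, and $O(\cdot)$ hides absolute constants. Policies may be randomized and history dependent. When executed, they may use real arithmetic and uniform random numbers. Arithmetic on samples has unit cost.

### 2.1 Controlled Walks

A *controlled walk* of range $X>0$ has a position $x\in\mathbb R^d$ and one of finitely many modes. Mode $i$ has its own nonempty finite action set $A_i$, and there are $n$ actions in total. The walk starts at $x=0$ in mode $i_0$.

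Taking action $a$ at $x$ costs $c_a(x)\in[0,\infty]$. A pair $(\Delta,J)$ with $\|\Delta\|\le 2X$ is then drawn from a law that depends only on $a$. The walk moves to position $x+\Delta$ and mode $J$, or ends if $J=\partial$. A policy may also *give up*, which counts as a free final step.

For example, the mode can record the period and a Markov demand state, and $\Delta$ can be an order vector minus a demand vector. The cost can be any nonnegative function of the order plus a holding and backlog cost.

A policy is *$(T,\delta)$-confined* if it takes every step at $\|x\|\le X$, takes at most $T$ steps in expectation, and gives up with probability at most $\delta$. Given $\rho>0$, define the *lower* and *upper* costs
$$c_a^-(x)=\inf_{\|x'-x\|<\rho}c_a(x'),\qquad c_a^+(x)=\sup_{\|x'-x\|<\rho}c_a(x').$$
An *explicit* instance lists the laws of $(\Delta,J)$ with rational data, and its costs can be evaluated at rational points in polynomial time.

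### 2.2 Capacitated Networks

There are $d$ items and at most $d$ resources. Idle items can be added to meet this convention. One unit of item $j$ consumes $M_{ij}\ge0$ units of item $i$, where $M_{ij}=0$ unless $i<j$. An item that is consumed by another is a *component*. The others are *end items*.

The feasible production vectors and net outputs in a period are
$$P=\{v\ge0:Wv\le B\},\qquad U=(I-M)P,$$
where $W\ge0$ and $B\ge0$. Let $N=(I-M)^{-1}\ge0$. Starting from $x_0=0$, the decision maker does the following for $t=1,\dots,T$, where $T\ge2$:

1. Choose $u_t\in U$ so that $x_{t-1}+u_t$ is nonnegative on components.
2. Observe the demand $D_t\ge0$, which is zero on components.
3. Set $x_t=x_{t-1}+u_t-D_t$, and pay $c(x_t)=\sum_j(h_jx_{t,j}^++b_jx_{t,j}^-)$.

Let $\mathrm{OPT}$ be the infimum of the expected total cost. The model includes serial, assembly and distribution systems, as well as products that share machines. We make two assumptions, with known parameters $G$ and $\Lambda$.

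**(A1)** All $h_j,b_j$ and all nonzero entries of $M,N,W$ lie in $[1,G]$.

**(A2)** Demands are i.i.d. over time and independent across end items. Write $\mu_f=\mathbb ED_{1,f}$ and $\sigma_f=\mathbb E|D_{1,f}-\mu_f|$. Some $\sigma_f$ is positive, and
$$\mathbb E\exp\big(|D_{1,f}-\mu_f|/(\Lambda\sigma_f)\big)\le2\quad\text{whenever }\sigma_f>0.$$

Log-concave demands satisfy this tail condition with an absolute constant $\Lambda$. There is no restriction on $B$ or on the magnitude of demand. Each resource may be lightly loaded, critically loaded or overloaded.

### 2.3 Main Results

**Theorem 2.1.** *Consider a controlled walk, and let $\epsilon\in(0,1]$, $\delta\in(0,1/2)$ and $T\ge1$. Put $\rho=\epsilon X$ and $\Phi=2d\log_2(2nT/\delta)/\epsilon$. Suppose that some $(T,\delta)$-confined policy has finite expected upper cost. A linear program with $n\Phi^{O(d)}$ variables and constraints yields a number $\mathrm{Val}$ and a policy $\hat\pi$ with these properties.*

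*(a) $\mathrm{Val}$ is at most the expected total upper cost of every $(T,\delta)$-confined policy.*

*(b) Whenever $\hat\pi$ takes an action $a$ at $x$, we have $\|x\|\le X+\rho$ and $c_a^-(x)<\infty$.*

*(c) On an event $\mathcal E$ of probability at least $1-2\delta$, the walk under $\hat\pi$ ends without giving up. Moreover,*
$$\mathbb E[\mathbf 1_{\mathcal E}\cdot\text{total lower cost}]\le\mathrm{Val},\qquad \mathbb E[\mathbf 1_{\mathcal E}\cdot\text{number of steps}]\le T.$$

*For explicit instances, the running time is $\Phi^{O(d)}$ times a polynomial in the input length. If the laws can only be sampled, then $(nT/\delta)^2\Phi^{O(d)}\log(2/\gamma)$ samples per action give (a)–(c) with probability at least $1-\gamma$.*

Here and below, the degree of the polynomial in the input length is independent of $d$.

**Corollary 2.2.** *Consider an explicit walk that either ends after exactly $T$ steps, or ends independently after each step with probability $1/T$. Suppose that each $c_a$ is $L$-Lipschitz, with $L>0$ and $c_a(0)\le c_0$. Let $\mathrm{OPT}_X<\infty$ be the optimal cost among policies that never give up and act only at $\|x\|\le X$. A policy that never gives up and has expected cost at most $\mathrm{OPT}_X+\epsilon LXT$ can be computed in time*
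$$\mathrm{poly}(\text{input length})\cdot\Big(\frac{2d}{\epsilon}\log_2\big(2nT(1+c_0/(LX))\big)\Big)^{O(d)}.$$

The second case is discounting with factor $1-1/T$. Since $(\log T)^{O(d)}\le (2d)^{O(d)}T$, the exponent of the horizon is independent of the dimension in both cases.

Our main result has a relative guarantee, and it places no range restriction on the benchmark.

**Theorem 2.3.** *Consider a capacitated network satisfying (A1) and (A2). Let $\epsilon\in(0,1]$ and $\Pi=2dG\Lambda(\log_2T)/\epsilon$.*

*(a) If the demand laws are given as finite rational lists, a feasible policy of expected cost at most $(1+\epsilon)\mathrm{OPT}$ can be computed in time $\mathrm{poly}(\text{input length})\cdot\Pi^{O(d)}$, with $T$ written in binary.*

*(b) If the demand laws can only be sampled, such a policy can be computed with probability at least $1-\gamma$ from $T^2\,\Pi^{O(d)}\log(2/\gamma)$ samples. The running time obeys the same bound, times a polynomial in the input length.*

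*In both cases the algorithm also estimates $\mathrm{OPT}$ to within $\epsilon\,\mathrm{OPT}$.*

Finally, two features of Corollary 2.2 are necessary.

**Theorem 2.4.** *Assume the Exponential Time Hypothesis. There is $\alpha>0$ such that, for every fixed $d\ge1/\alpha$, no deterministic algorithm does either of the following.*

*(a) Estimate $\mathrm{OPT}_X$ in Corollary 2.2 to within $\epsilon LXT$ in time $\mathrm{poly}(\text{input length})\cdot\epsilon^{-\alpha d}$.*

*(b) Compute, in time $O(T^{\alpha d})$, a number between the optimal cost and twice the optimal cost of a $d$-item, $T$-period problem with unit holding and backlog costs, deterministic demands, and a period-dependent menu of at most two order vectors.*

## 3 An Analysis of the Smoothed Linear Program

### 3.1 The Kernel

Fix an integer $k\ge4$. Let $\varphi_1$ be the density of a sum of $k$ independent uniform variables on $[-1,1]$. Put $\varphi(x)=\prod_j\varphi_1(x_j)$ and $\psi=\varphi*\varphi$. The function $\varphi$ is even, and it vanishes for $\|x\|\ge k$.

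**Lemma 3.1.** *For all $x,y\in\mathbb R^d$,*
$$\sum_{z\in\mathbb Z^d}\varphi(z-x)=1,\qquad \Big|\sum_{z\in\mathbb Z^d}\varphi(z-x)\varphi(z-y)-\psi(y-x)\Big|\le2^{-k}.$$

Thus the lattice sum is almost invariant under every common translation of $x$ and $y$. This allows displacements that are much smaller than the lattice spacing.

### 3.2 The Program

Choose the unit of length so that $\rho=4k$, and hence $X=4k/\epsilon$. Put $\Omega=(9X)^d$ and $\tau=\delta/(4n\Omega)$. Take $k=\lceil Cd\log_2(2dnT/(\epsilon\delta))\rceil$, with the absolute constant $C$ large enough that
$$9T^22^{-k}\le\tau^2.\tag{3.1}$$
Then $\Omega=\Phi^{O(d)}$.

In this section, giving up is treated as an extra action in each mode, with zero cost and $J=\partial$. There is a variable $m(z,a)\ge0$ for each action $a$ and each $z\in\mathbb Z^d$ with $\|z\|\le X+k$ and $c_a(z)<\infty$. Define
$$g(y)=\sum_z\varphi(z)\varphi(y-z),\qquad p_{a,i}(w)=\mathbb E_a\big[\varphi(w-\Delta)\mathbf 1(J=i)\big].$$
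The function $g$ is a probability density. The smoothed flows into and out of mode $i$ are
$$\mathrm{In}_i(y)=\mathbf 1(i=i_0)g(y)+\sum_{z,a}m(z,a)p_{a,i}(y-z),$$
$$\mathrm{Out}_i(y)=\sum_{z}\sum_{a\in A_i}m(z,a)\varphi(y-z).$$
Both vanish for $\|y\|>4X$. Let $\widetilde{\mathrm{In}}_i$ be computed from estimates of $p_{a,i}$ that are accurate to $\tau/(2T)$ at lattice points. The program is
$$\begin{aligned}
\mathrm{Val}=\min\ &\sum_{z,a}m(z,a)c_a(z)\\
\text{s.t. }&\sum_{z,a}m(z,a)\le T,\qquad\sum_z\sum_{a\text{ gives up}}m(z,a)\le\delta,\\
&|\widetilde{\mathrm{In}}_i(y)-\mathrm{Out}_i(y)|\le\tau\quad\text{for all }i\text{ and }y\in\mathbb Z^d,\ \|y\|\le4X.
\end{aligned}\tag{LP}$$

**Lemma 3.2.** *Every $(T,\delta)$-confined policy with finite expected upper cost gives a feasible solution of (LP) whose objective is at most that cost.*

**Lemma 3.3.** *Every feasible solution of (LP) satisfies $\sum_i\int|\mathrm{In}_i-\mathrm{Out}_i|\le\delta$.*

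### 3.3 The Policy

**Algorithm 1** (the policy $\hat\pi$)

1. Solve (LP), and draw $\zeta$ with density $g$ once.
2. At position $x$ in mode $i$, put $y=x+\zeta$. If $\mathrm{Out}_i(y)=0$, give up.
3. Otherwise, select $(z,a)$ with $a\in A_i$ with probability $m(z,a)\varphi(y-z)/\mathrm{Out}_i(y)$.
4. Take action $a$, and return to line 2 unless the walk has ended.

**Lemma 3.4.** *Algorithm 1 satisfies parts (b) and (c) of Theorem 2.1.*

## 4 An Approximation Scheme for Capacitated Networks

We need a box that contains a near-optimal policy and is not much larger than $\mathrm{OPT}/T$. Put $\Gamma=2d^2G^2$. The cost $c$ is convex, positively homogeneous and $\Gamma$-Lipschitz, and $c(x)\ge\|x\|$.

### 4.1 The Scale of the Optimal Cost

Let $\omega_r$ be row $r$ of $WN$. Its nonzero entries are at least $1$, and they sum to at most $\Gamma$. End item $f$ *uses* resource $r$ if $\omega_{rf}>0$. The spare capacity of $r$ is $\beta_r=B_r-\omega_r\cdot\mu$, which may be negative. Let $S_0$ be the least $s$ such that
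$$s\ge\max_f\sigma_f,\qquad\beta_r\ge\frac{\sigma_f^2}{s}-\frac sT\quad\text{whenever }f\text{ uses }r.\tag{4.1}$$
Every $s\ge S_0$ also satisfies (4.1).

**Lemma 4.1.** *$S_0T\le1152\,\Gamma\cdot\mathrm{OPT}$.*

Fix $S\in[S_0,32S_0]$ and $\delta\in(0,1/6]$. Put $\Xi_t=\sum_{s\le t}(D_s-\mu)$, with $\Xi_t=0$ for $t\le0$. Let $\kappa=C\Lambda\log(2dT/\delta)$ for a large absolute constant $C$. Demand is *regular through $t$* if
$$|\Xi_{s',f}-\Xi_{s,f}|\le\kappa\sigma_f\sqrt{s'-s}\quad\text{for all }f\text{ and }0\le s<s'\le t.$$
By Bernstein's inequality [Ver18, Theorem 2.8.1], each of these inequalities fails with probability at most $2e^{-c'\kappa/\Lambda}$, for an absolute $c'>0$. Hence demand is regular through $2T$ with probability at least $1-\delta$.

The next lemma says that a small share of the spare capacity suffices to follow regular demand roughly. Put $Y=4\Gamma\kappa^2S$.

**Lemma 4.2.** *There is $\lambda\in U$ with the following property. For each $\eta\in(0,1]$ there are vectors $e_t$, determined by $D_1,\dots,D_{t-1}$, such that the sequence*
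$$w_0=0,\qquad w_t=w_{t-1}+\lambda+e_t-D_t\quad(t\le2T)$$
*vanishes on components. If demand is regular through $t-1$, then $\pm e_t\in\eta(U-\lambda)$. If it is regular through $t$, then $\|w_t\|\le Y/\eta$.*

### 4.2 Confinement

Subtracting $w_t$ from an inventory path removes the demand from its increments. The next lemma then removes its large excursions, without looking ahead.

**Lemma 4.3.** *Let $K$ be a convex set containing $0$, let $1/\eta$ be a positive integer, and let $H_1>0$. There is a randomized causal rule that maps any path $z_0=0,z_1,\dots,z_\ell$ with increments in $K$ to a path $y_0=0,y_1,\dots,y_\ell$ and a set $\mathcal B$ of periods such that:*

*(a) $y_t\in\mathrm{conv}\{z_0,\dots,z_t\}$, $\ y_t-y_{t-1}\in(1+\eta)K$, and $c(y_t)\le H_1$;*

*(b) $y_t=z_t$ for $t\notin\mathcal B$, and $\mathbb E|\mathcal B|\le\frac{2}{\eta H_1}\sum_tc(z_t)$;*

*(c) $\mathbb E\sum_{t\in\mathcal B}c(y_t)\le(1+\eta)\,\mathbb E\sum_{t\in\mathcal B}c(z_t)$.*

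The rule pauses while $c(z_t)$ exceeds a threshold, and it later catches up along chords. A uniformly random threshold makes the savings on high excursions pay for the losses on low ones.

**Theorem 4.4.** *Let $\epsilon_1\in(0,1]$. There is an explicit $X_0$, with $\kappa S\le X_0\le S(\Gamma\kappa/\epsilon_1)^{O(1)}$, and a policy for $2T$ periods with these properties.*

*(a) If demand is regular through $t-1$, then $u_t$ is feasible and $\|x_{t-1}+u_t-\mu\|\le X_0$.*

*(b) If demand is regular through $t$, then $\|x_t\|\le X_0$.*

*(c) The expected cost of the periods $t\le T$ through which demand is regular is at most $(1+5\epsilon_1)\mathrm{OPT}+2\epsilon_1ST$.*

### 4.3 The Scheme

Let $\tilde\mu$ vanish on components and satisfy $\|\tilde\mu-\mu\|\le S$. Set
$$\epsilon_1=\frac{\epsilon}{10^6\Gamma},\qquad\rho=\frac{\epsilon_1S}{\Gamma^2},\qquad X=6X_0,\qquad q=\lceil6\cdot16^dX_0/\rho\rceil .$$
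The ratio $X/S$ is polynomial in $\Pi$ and $\log(1/\delta)$. We can therefore take $\delta=\Pi^{-O(1)}$ such that $37\delta\Gamma X\le\epsilon_1S$.

The polytope $U_0=\{u\in U:\|u-\tilde\mu\|\le3X_0\}$ is defined by at most $4d$ inequalities, so it has at most $16^d$ vertices. We build a walk in $\mathbb R^{d+1}$. Its position consists of a stock vector $x$ and a *clock*, and one cycle through its $q+2$ modes represents one period.

- **Mode $0$.** The action *pay* costs $c(x)$ if the clock is at most $X_0+\rho$, and $0$ otherwise. It leads to mode $1$ without displacement. The action *stop* ends the walk. It costs $0$ if the clock exceeds $X_0+\rho$, and $\infty$ otherwise.
- **Modes $1,\dots,q$.** The actions are the vertices $p$ of $U_0$. Action $p$ is free, adds $(p-\tilde\mu)/q$ to $x$, and leads to the next mode.
- **Mode $q+1$.** The single action costs $\infty$ if some component stock is below $-2\rho$, and $0$ otherwise. It draws a demand $D$. If $\|D-\tilde\mu\|>2X_0$, the demand is an *outlier* and the walk ends without displacement. Otherwise $\tilde\mu-D$ is added to $x$, the clock advances by $X_0/T$, and the mode returns to $0$.

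Because time is a coordinate, the number of modes is only polylogarithmic in $T$.

**Algorithm 2**

1. Apply Theorem 2.1 to this walk, with accuracy $\rho/X$ and step bound $(2T+1)(q+2)$.
2. Start a *run*, which simulates $\hat\pi$ from the origin and feeds it the real demands.
3. When the run takes the action of mode $q+1$, let $u$ be the average of the $q$ vertices just chosen. Add $Nu$ to the run's cumulative plan $Q$. Before seeing demand, produce so that the run's cumulative production of each item $j$ is $(Q_j-3\rho j)^+$.
4. If the run gives up or ends before $T$ real periods have passed, start a fresh run at once, ignoring the existing stock.

The amounts withheld in line 3 make the component constraints hold exactly. Appendix H shows that Algorithm 2 proves Theorem 2.3.

## 5 Insights for the Hardness Result

A subset sum instance with long numbers can be cut into $d$ blocks of digits, one for each stock. Hitting the target then requires exact control of all $d$ stocks. Additive accuracy detects a miss only when $\epsilon$ is tiny, which gives Theorem 2.4(a).

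If a long idle phase follows, a miss is paid for in every remaining period. A constant relative error then detects it, which gives part (b). In these instances the necessary range is far larger than the optimal average cost. Theorem 4.4 shows that this does not happen in the networks of §2.2.

## 6 Conclusion

For additive dynamics in a bounded range, a fixed additive accuracy per period needs only logarithmically many lattice points per coordinate. For stationary networks satisfying (A1) and (A2), this yields a relative approximation scheme whose running time, for explicit demand laws, is polylogarithmic in the horizon at every load.

The constants are large, and we make no claim of practical efficiency. We do not know whether the tail condition can be removed, whether the confinement theorem extends to positive lead times, or whether the factor $T^2$ in the sample bound can be reduced.

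## A Proof of Lemma 3.1

First let $d=1$. Condition on $k-1$ of the uniform variables. An open interval of length $2$ with a continuously distributed center contains exactly two integers almost surely. This gives the first identity.

For the second, apply Poisson summation to $F(s)=\varphi_1(s-x)\varphi_1(s-y)$, whose integral is $\psi(y-x)$. We have $|\hat\varphi_1(\xi)|=|\sin\xi/\xi|^k$, so $\int|\hat\varphi_1|\le\pi$. For $j\ne0$, one of $|\xi|$ and $|2\pi j-\xi|$ is at least $\pi|j|$. Hence
$$|\hat F(2\pi j)|\le\frac1{2\pi}\int|\hat\varphi_1(\xi)||\hat\varphi_1(2\pi j-\xi)|\,d\xi\le(\pi|j|)^{-k}.$$
The error is therefore at most $4\pi^{-k}\le2^{-k}$.

In dimension $d$, the sum and the integral both factor over coordinates. Every factor lies in $[0,1/2]$, because $\varphi_1\le1/2$. The products differ by at most $d\,2^{-(d-1)}2^{-k}\le2^{-k}$. □

## B Proofs of Lemmas 3.2, 3.3 and 3.4

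**Lemma 3.2.** Let $x_t,i_t,a_t$ be the position, mode and action at step $t\geq 1$, and let $(\Delta_t,J_t)$ be the outcome. Set
$$m(z,a)=\mathbb E\sum_t\mathbf 1(a_t=a)\varphi(z-x_t).$$
By Lemma 3.1, $\sum_zm(z,a)$ is the expected number of uses of $a$. So the first two constraints hold. Only points with $\|z-x_t\|<k<\rho$ contribute. Thus the objective is at most the expected upper cost, and $m$ is supported on the permitted variables.

Write $Q(x,y)=\sum_z\varphi(z-x)\varphi(z-y)$. Given $a_t$, the outcome is independent of the past. Hence
$$\mathrm{Out}_i(y)=\mathbb E\sum_t\mathbf 1(i_t=i)Q(x_t,y),$$
$$\mathrm{In}_i(y)=\mathbf 1(i=i_0)Q(0,y)+\mathbb E\sum_t\mathbf 1(J_t=i)Q(x_t,y-\Delta_t).$$
If each $Q(x,y')$ is replaced by $\psi(y'-x)$, both expressions become $\mathbb E\sum_t\mathbf 1(i_t=i)\psi(y-x_t)$. They therefore differ by at most $(2T+1)2^{-k}$, which is at most $\tau/2$ by (3.1). Estimating the coefficients adds at most $\tau/2$. □

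**Lemma 3.3.** Let $F=\mathrm{In}_i-\mathrm{Out}_i$. Then $F=\varphi*\nu$ for a signed measure $\nu$ of total variation at most $2T+1\le3T$. We have
$$\sum_{y\in\mathbb Z^d}F(y)^2=\iint Q(s,s')\,d\nu(s)\,d\nu(s'),\qquad\int F^2=\iint\psi(s-s')\,d\nu(s)\,d\nu(s').$$
At lattice points, $|F|\le2\tau$. The function $F$ is supported in a cube whose volume and number of lattice points are both at most $\Omega$. Lemma 3.1 and (3.1) give
$$\int F^2\le4\Omega\tau^2+9T^22^{-k}\le5\Omega\tau^2.$$
By the Cauchy–Schwarz inequality, $\int|F|\le\sqrt5\,\Omega\tau\le\delta/n$. There are at most $n$ modes. □

**Lemma 3.4.** We have $\|\zeta\|<2k$, and a selected point satisfies $\|y-z\|<k$. Thus $\|x-z\|<3k<\rho$. It follows that $\|x\|\le X+4k$ and $c_a^-(x)\le c_a(z)<\infty$, which is (b).

For the analysis only, introduce auxiliary coins. On each arrival at $y=x+\zeta$ in mode $i$, the process survives with probability
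$$\alpha_i(y)=\min\{1,\mathrm{Out}_i(y)/\mathrm{In}_i(y)\},$$
and is killed otherwise. We put $\alpha_i=0$ where $\mathrm{In}_i=0$.

Let $\nu_i^\ell(y)$ be the density of the expected number of arrivals at $(i,y)$ among the first $\ell$ arrivals of the killed process. We claim that $\nu_i^\ell\le\mathrm{In}_i$. This holds for $\ell=1$, since the initial density is $g$.

Suppose it holds for $\ell$. During the first $\ell$ steps, the pair $(z,a)$ with $a\in A_i$ is selected at $y$ with density
$$\nu_i^\ell(y)\,\alpha_i(y)\,\frac{m(z,a)\varphi(y-z)}{\mathrm{Out}_i(y)}\le m(z,a)\varphi(y-z),\tag{B.1}$$
where the left side is $0$ if $\mathrm{Out}_i(y)=0$. The offset is fixed, so $y$ moves by the same displacement as $x$. These selections therefore produce arrivals in mode $j$ with density at most $m(z,a)p_{a,j}(y-z)$. Summing, and adding the initial arrival, gives $\nu_j^{\ell+1}\le\mathrm{In}_j$.

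Integrating (B.1) shows that $(z,a)$ is selected at most $m(z,a)$ times in expectation. So the killed process has expected lower cost at most $\mathrm{Val}$, takes at most $T$ steps in expectation, and gives up with probability at most $\delta$. The probability of being killed is at most
$$\sum_i\int\mathrm{In}_i\,(1-\alpha_i)=\sum_i\int(\mathrm{In}_i-\mathrm{Out}_i)^+\le\delta.$$
Let $\mathcal E$ be the event that the process is neither killed nor gives up. □

## C Proofs of Theorem 2.1 and Corollary 2.2

Parts (a)–(c) of the theorem follow from Lemmas 3.2 and 3.4. The program has $O(n\Omega)$ variables and constraints. For an explicit instance, its coefficients are finite sums of spline values, and a polynomial-time linear programming algorithm gives the running time.

With sample access, there are at most $n^2\Omega$ values $p_{a,i}(w)$ to estimate. Each is the mean of a variable in $[0,1]$. By Hoeffding's inequality, $O((T/\tau)^2\log(2n\Omega/\gamma))$ samples per action suffice.

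For the corollary, apply the theorem with accuracy $\epsilon/3$, and act arbitrarily instead of giving up. Upper and lower costs differ from true costs by at most $\epsilon LX/3$ per step. So the contribution of $\mathcal E$ to the expected cost is at most $\mathrm{OPT}_X+2\epsilon LXT/3$.

A trajectory with $\Theta$ steps costs at most $\Theta(c_0+2LX\Theta)$. In both cases of the corollary, this variable has $L^2$ norm $O(T^2(c_0+LX))$. By the Cauchy–Schwarz inequality, the complement of $\mathcal E$ contributes $O(\sqrt\delta\,T^2(c_0+LX))$. This is at most $\epsilon LXT/3$ when $\delta$ is a small constant times $\big(\epsilon LX/(T(c_0+LX))\big)^2$. □

## D Proof of Lemma 4.1

Take any feasible policy of finite expected cost $V$, and put $R=\Gamma V/T$. We show that $s=1152R$ satisfies (4.1).

For every real $y$, we have $\mathbb E|y-D_{t,f}|\ge\sigma_f/2$. Production precedes demand, so $\sigma_f\le2V/T\le2R$.

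Suppose that $f$ uses $r$, and let $1\le\ell\le T/2$. By averaging, some $t\in\{0,\dots,T-\ell\}$ has $\mathbb E[c(x_t)+c(x_{t+\ell})]\le4V/T$. Since $\omega_r\cdot u\le B_r$ on $U$,
$$\omega_r\cdot(\Xi_{t+\ell}-\Xi_t)-\ell\beta_r\le\omega_r\cdot(x_t-x_{t+\ell})\le\Gamma\big(c(x_t)+c(x_{t+\ell})\big).$$
Therefore
$$\mathbb E(\omega_r\cdot\Xi_\ell-\ell\beta_r)^+\le4R.\tag{D.1}$$
Taking $\ell=\lfloor T/2\rfloor$ gives $\beta_r\ge-12R/T$.

Khinchin's inequality states that $\mathbb E|\sum_i\pm a_i|\ge(\sum_ia_i^2/2)^{1/2}$ for independent uniform signs [Sza76]. Together with symmetrization, it gives $\mathbb E|\Xi_{\ell,f}|\ge\sigma_f\sqrt\ell/(2\sqrt2)$. By independence across items,
$$\mathbb E(\omega_r\cdot\Xi_\ell)^+=\tfrac12\mathbb E|\omega_r\cdot\Xi_\ell|\ge\tfrac12\mathbb E|\Xi_{\ell,f}|\ge\sigma_f\sqrt\ell/6.$$
Thus (D.1) implies $\sigma_f\sqrt\ell/6\le4R+\ell\beta_r^+$.

If $\sigma_f=0$, the bound $\beta_r\ge-12R/T$ suffices. Otherwise put $\ell=\lceil(48R/\sigma_f)^2\rceil\le2(48R/\sigma_f)^2$. There are two cases.

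1. If $\ell\le T/2$, then $\beta_r\ge4R/\ell\ge\sigma_f^2/s$.
2. If $\ell>T/2$, then $\sigma_f^2/s<8R/T$. Hence $\sigma_f^2/s-s/T\le-12R/T\le\beta_r$.

Taking the infimum over policies completes the proof. □

## E Proof of Lemma 4.2

Call an end item $f$ *volatile* if $\sigma_f^2T\ge2S^2$. By (4.1), every resource used by such an item has $\beta_r\ge\sigma_f^2/(2S)$. For volatile $f$, put $\lambda_f=\mu_f$ and $s_f=\sigma_f^2/(2\Gamma S)$. Demand is nonnegative, so $\sigma_f\le2\mu_f$, and hence $s_f\le\mu_f$. For all other items, put $\lambda_f=(\mu_f-S/T)^+$ and $s_f=0$.

We claim that $\lambda+e\in U$ whenever $|e_f|\le s_f$ for all $f$. The production vector $N(\lambda+e)$ is nonnegative, so only the capacities need checking.

- If $r$ is used by a volatile item, then $\sum_f\omega_{rf}s_f\le\beta_r$. Hence $\omega_r\cdot(\lambda+e)\le B_r$.
- Otherwise $\omega_r\cdot e=0$. Either $\omega_r\cdot\lambda=0\le B_r$, or some item using $r$ has $\lambda_f=\mu_f-S/T$. In the latter case, (4.1) gives $\omega_r\cdot\lambda\le\omega_r\cdot\mu-S/T\le B_r$.

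For volatile $f$, put $\ell=\lceil(\kappa\sigma_f/(\eta s_f))^2\rceil$ and $e_{t,f}=(\Xi_{t-1,f}-\Xi_{t-1-\ell,f})/\ell$. Regularity through $t-1$ gives $|e_{t,f}|\le\kappa\sigma_f/\sqrt\ell\le\eta s_f$. Moreover,
$$w_{t,f}=\frac1\ell\sum_{s=t-\ell}^{t-1}(\Xi_{s,f}-\Xi_{t,f}).$$
So regularity through $t$ gives $|w_{t,f}|\le\kappa\sigma_f\sqrt\ell\le2\sqrt2\,\Gamma\kappa^2S/\eta\le Y/\eta$.

For all other items, put $e_{t,f}=0$. Then $w_t$ vanishes on components. On the remaining end items, $|w_{t,f}|\le2S+\kappa\sigma_f\sqrt{2T}\le2S+2\kappa S\le Y$. □

## F Proof of Lemma 4.3

Draw $H$ uniformly from $[0,H_1]$. Maintain a debt $s_t$, with $s_0=0$. In period $t$:

- If $c(z_t)>H$, *pause*: put $y_t=y_{t-1}$ and $s_t=s_{t-1}+1$.
- Otherwise put $s_t=(s_{t-1}-\eta)^+$ and $y_t=z_t+\frac{s_t}{s_{t-1}+1}(y_{t-1}-z_t)$.

By induction, $z_t-y_t\in s_tK$. Indeed, $z_t-y_{t-1}\in(s_{t-1}+1)K$, and both cases preserve the invariant. The increment of $y$ lies in $(s_{t-1}+1-s_t)K\subseteq(1+\eta)K$. Each $y_t$ is a convex combination of points $z_s$, $s\le t$, with $c(z_s)\le H$. This proves (a).

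Let $\mathcal B=\{t:s_{t-1}>0\text{ or }s_t>0\}$. Outside $\mathcal B$, we have $y_t=z_t$. The debt is always a multiple of $\eta$. So $|\mathcal B|$ is at most $1+1/\eta$ times the number of pauses. Period $t$ is a pause with probability at most $c(z_t)/H_1$, which proves (b).

For (c), put $\Psi_t=s_tc(y_t)$. In a period without a pause, convexity gives
$$(s_{t-1}+1)c(y_t)\le s_tc(y_{t-1})+(1+\eta)c(z_t).$$
Since $s_t\le s_{t-1}$, this implies $c(y_t)+\Psi_t-\Psi_{t-1}\le(1+\eta)c(z_t)$. In a pause,
$$c(y_t)+\Psi_t-\Psi_{t-1}=2c(y_{t-1})\le c(z_t)+\big(2H-c(z_t)\big).$$
Outside $\mathcal B$, we have $\Psi_t=\Psi_{t-1}=0$. Summing over $\mathcal B$ gives
$$\sum_{t\in\mathcal B}c(y_t)\le(1+\eta)\sum_{t\in\mathcal B}c(z_t)+\sum_t\big(2H-c(z_t)\big)\mathbf 1\big(H<c(z_t)\big).$$
For any $v\ge0$, with $v'=\min\{v,H_1\}$,
$$\mathbb E\big[(2H-v)\mathbf 1(H<v)\big]=v'(v'-v)/H_1\le0.$$
Taking expectations proves (c). □

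## G Proof of Theorem 4.4

Let $(u_t^*,x_t^*)$ follow a feasible policy of expected cost $V\le(1+\epsilon_1)\mathrm{OPT}$. Put $K=U-\lambda$ and
$$\frac1\eta=\Big\lceil\frac{16\Gamma Y}{\epsilon_1S}\Big\rceil,\qquad Z=\frac{\Gamma Y}\eta,\qquad H_1=\frac{6Z^2}{\eta\epsilon_1S},\qquad X_0=H_1+\frac Y\eta.$$
Let $(e_t,w_t)$ and $(e_t',w_t')$ be given by Lemma 4.2, with parameters $\eta$ and $1/2$ respectively.

For $t\le T$, put $z_t=x_t^*-w_t$. Its increment is $u_t^*-\lambda-e_t$. This is known before $D_t$, and it lies in $(1+\eta)K$ if demand is regular through $t-1$. Apply Lemma 4.3 with the set $(1+\eta)K$ and an independent threshold to obtain $y_t$. For $t>T$, keep $y_t=y_T$. Define
$$x_t=(1-8\eta)(y_t+w_t)+8\eta w_t'.$$
This path is produced by the nonanticipating control
$$u_t=\lambda+(1-8\eta)(y_t-y_{t-1}+e_t)+8\eta e_t'.$$

We have $(1+\eta)^2+\eta\le1+4\eta$ and $(1-8\eta)(1+4\eta)+4\eta\le1$. Hence $u_t-\lambda\in K$. On components, $w_t$ and $w_t'$ vanish and every $z_s$ is nonnegative, so $x_t$ is nonnegative there. Thus $u_t$ is feasible.

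Part (b) follows from $\|y_t\|\le H_1$ and Lemma 4.2. The bounds in that lemma hold for every regular demand sequence. Appending $D_t=\mu$ to a sequence that is regular through $t-1$ keeps it regular, and does not affect $y_t$ or $u_t$. This gives the bound in (a).

For (c), all sums run over the periods $t\le T$ through which demand is regular. In these periods $c(\pm w_t)\le Z$, and
$$c(x_t)\le c(y_t+w_t)+16\eta\Gamma Y\le c(y_t+w_t)+\epsilon_1S.$$
Outside $\mathcal B$, we have $y_t+w_t=x_t^*$. Inside $\mathcal B$, use $c(y_t+w_t)\le c(y_t)+Z$ and $c(z_t)\le c(x_t^*)+Z$. Apply Lemma 4.3 conditionally on the demands and on $x^*$, and then take expectations:
$$\mathbb E\sum_tc(y_t+w_t)\le(1+\eta)V+3Z\,\mathbb E|\mathcal B|,$$
$$3Z\,\mathbb E|\mathcal B|\le\frac{6Z(V+TZ)}{\eta H_1}\le\epsilon_1V+\epsilon_1ST.$$
Since $\eta\le\epsilon_1$, the total is at most $(1+2\epsilon_1)V+2\epsilon_1ST$. This gives (c). □

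## H Proof of Theorem 2.3

**Step 1: an upper bound on $\mathrm{Val}$.** We turn the policy of Theorem 4.4 into a policy for the walk. It gives up in mode $0$, before paying, as soon as demand is irregular. Otherwise it stops after $2T$ periods. By Theorem 4.4(a) and (b), each control $u_t$ that it uses lies in $U_0$.

Write $u_t$ as a convex combination of the vertices of $U_0$. Keep an account for each vertex, initially zero and carried over between periods. In each of modes $1,\dots,q$, add the weights of this combination to the accounts, choose a vertex with the largest account, and subtract $1$ from that account.

After each choice, the accounts sum to zero and each is at least $-1$. Their absolute values therefore sum to at most $2\cdot16^d$. So, after each production phase, the walk's cumulative net output differs from the intended one by at most $6\cdot16^dX_0/q\le\rho$.

Modes $1,\dots,q$ together move the stock by at most $3X_0$, and the demand step moves it by at most $2X_0$. With Theorem 4.4(a) and (b), this shows that every step is taken within distance $X=6X_0$ of the origin. Hence the policy is confined. Its component stocks in mode $q+1$ are at least $-\rho$, and it stops at clock $2X_0$. These actions have upper cost $0$.

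There are at most $3T$ pay steps. In each, rounding and passing to upper costs add at most $2\Gamma\rho$. Pay steps with clock at least $X_0+2\rho$ have upper cost $0$. So at most $2\rho T/X_0$ periods after $T$ are charged, and each has intended cost at most $\Gamma X_0$. Theorem 2.1(a) gives
$$\mathrm{Val}\le(1+5\epsilon_1)\mathrm{OPT}+2\epsilon_1ST+8\Gamma\rho T.\tag{H.1}$$

**Step 2: feasibility.** Consider one run, and put $Q_j'=(Q_j-3\rho j)^+$. Each increment of $Q'$ lies between $0$ and the corresponding increment of $Q$, so it belongs to $P$. By Theorem 2.1(b), in every executed period each component $i$ satisfies
$$Q_i-\sum_jM_{ij}Q_j\ge-3\rho.$$
If $Q_j'=0$ for all items $j$ that consume $i$, the run's actual stock of $i$ is nonnegative. Otherwise some such $j\ge i+1$ has $Q_j'>0$. Since $M_{ij}\ge1$,
$$\sum_jM_{ij}Q_j'\le\sum_jM_{ij}Q_j-3\rho(i+1)\le Q_i-3\rho i\le Q_i'.$$
So each run keeps its own component stocks nonnegative. The real stock is the sum of the stocks of the runs, and hence Algorithm 2 is feasible. Within a run, actual and planned stocks differ by $\|(I-M)(Q-Q')\|\le3\Gamma\rho$.

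**Step 3: cost.** For the analysis, continue each run's walk with independent demands beyond the real horizon. Say that a run *fails* if its event $\mathcal E$ does not occur, or if one of its first $T$ demands is an outlier. An outlier satisfies $\|D-\mu\|>X_0\ge\kappa S$, and so violates regularity. Thus each run fails with probability at most $3\delta$, conditionally on the past.

By Theorem 2.1(b), the action *stop* is never taken at a clock of at most $X_0$. A run that does not fail therefore covers $T$ periods and takes the action *pay* after each of them. The lower cost of that action is at least the cost of the planned stock minus $\Gamma\rho$. Let $\mathcal F$ be the event that the first run fails. Then
$$\mathbb E[\text{cost}\cdot\mathbf 1_{\mathcal F^c}]\le\mathrm{Val}+(\Gamma\rho+3\Gamma^2\rho)T.\tag{H.2}$$

Now consider $\mathcal F$. By Theorem 2.1(b), the actual stock of any run has norm at most $4X$, plus $\|D-\tilde\mu\|$ if the run ended with an outlier $D$. The number $R$ of runs satisfies
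$$\mathbb E[R\,\mathbf 1_{\mathcal F}]\le3\delta+\sum_{j\ge1}(3\delta)^j\le9\delta.$$
Put $\xi=\|D-\mu\|/(\Lambda S)$. By (A2), $\mathbb Ee^\xi\le2d$. So, for a large enough constant in $\kappa$,
$$\mathbb E\big[\xi\,\mathbf 1(\xi>\kappa/\Lambda)\big]\le4d\,e^{-\kappa/(2\Lambda)}\le\delta/T.$$
An outlier has $\|D-\tilde\mu\|\le2\|D-\mu\|$. Hence the expected sum of $\|D_t-\tilde\mu\|$ over all outliers is at most $2\Lambda S\delta\le\delta X$. It follows that
$$\mathbb E[\text{cost}\cdot\mathbf 1_{\mathcal F}]\le37\delta\Gamma XT\le\epsilon_1ST.\tag{H.3}$$

By (H.2) and (H.3), the expected cost is at most $\mathrm{Val}+5\epsilon_1ST$. Lemma 4.1 gives $ST\le36864\,\Gamma\cdot\mathrm{OPT}$. Together with (H.1),
$$\mathrm{OPT}\le\mathbb E[\text{cost}]\le\mathrm{Val}+5\epsilon_1ST\le(1+5\epsilon_1)\mathrm{OPT}+15\epsilon_1ST\le(1+\epsilon)\mathrm{OPT}.$$
This also shows that $|\mathrm{Val}-\mathrm{OPT}|\le\epsilon\,\mathrm{OPT}$.

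**Step 4: complexity.** The walk has $2^{O(d)}\Pi^{O(1)}$ actions, and its step bound is $2^{O(d)}\Pi^{O(1)}T$. Both $X/\rho$ and $1/\delta$ are $\Pi^{O(1)}$. Hence $\Phi=\Pi^{O(1)}$ in Theorem 2.1.

With explicit laws, take $\tilde\mu=\mu$, and find a rational $S\in[S_0,2S_0]$ from the quadratic inequalities (4.1). By independence, each coefficient of the demand action is a product of one-dimensional sums. This proves (a).

With samples, first draw $O(\Gamma^2\Lambda^2T^2\log(4d/\gamma))$ of them. By Bernstein's inequality, with probability at least $1-\gamma/2$, the empirical means and mean absolute deviations satisfy
$$|\tilde\mu_f-\mu_f|\le\frac{\sigma_f}{4\Gamma T},\qquad\frac{\sigma_f}2\le\tilde\sigma_f\le2\sigma_f\quad\text{for all }f.$$
The estimated spare capacities are then within $\max_f\sigma_f/T$ of the true ones.

Let $\tilde S_0$ be defined by (4.1) with these estimates. Substitution shows that $4S_0$ satisfies the estimated inequalities, and that $4\tilde S_0$ satisfies the true ones. So any $S\in[4\tilde S_0,8\tilde S_0]$ lies in $[S_0,32S_0]$.

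Now apply the sampling part of Theorem 2.1, with fresh samples and confidence $1-\gamma/2$. Only the demand action needs samples. The constraint coefficients can be rounded to $O(\log(T/\tau))$ bits, where $T$ here is the step bound. By homogeneity of $c$, the objective is rational in $h$ and $b$ up to a common factor. This proves (b). □

## I Proof of Theorem 2.4

By the sparsification lemma [IPZ01], the Exponential Time Hypothesis gives $s>0$ such that 3-SAT cannot be solved in time $2^{s\nu}\mathrm{poly}(\nu)$, where $\nu$ is the number of variables plus clauses. Choose $\alpha>0$ with $10^\alpha<2^s$.

The reduction in [CLRS09, §34.5.5] gives a subset sum instance with $p=2\nu$ numbers of $\nu$ decimal digits, in which no subset sum produces a carry. Cut the digits into $d$ blocks, and put $Z=10^{\lceil\nu/d\rceil}$. We obtain vectors $v_1,\dots,v_p$ and a target $v^*$ in $\mathbb Z^d_{\ge0}$. The target and all subset sums have coordinates below $Z$. The formula is satisfiable exactly when some subset sums to $v^*$.

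In period $t\le p$, allow the orders $0$ and $v_t$. Demand is $v^*$ in period $p$, and zero in every other period.

For (a), charge only $\|x\|$, in one final step. Thus $T=p+1$, $L=1$ and $X=Z$. The optimal cost is $0$ if the formula is satisfiable, and at least $1$ otherwise. Accuracy $\epsilon=1/(3ZT)$ separates the two cases.

For (b), charge $\|x\|_1$ in every period, and append $2pdZ+1$ periods in which only the order $0$ is allowed. The optimal cost is at most $pdZ$ if the formula is satisfiable, and more than $2pdZ$ otherwise.

For fixed $d\ge1/\alpha$, either algorithm would decide satisfiability in time $10^{\alpha\nu}\mathrm{poly}(\nu)$, including the time to build the instance. This contradicts the choice of $\alpha$. □
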